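# REGROUND: REALIZING ABSORBED WORLD MODELS THROUGH EXECUTION FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When demonstrator policies cover too little of the action simplex, minimum-volume action discovery can return an absorbed channel, whose latent commands are unknown mixtures of physical ones. We ask how many action labels are needed to make the physical system follow this model anyway. The target is total-variation error $\varepsilon$ on an entire trajectory of $H$ steps. For small fixed $\varepsilon$, grounding without feedback requires $\Theta(H)$ labels. ReGround instead observes its own executed movements and uses them to relabel action-free video. It needs $O(\sqrt H)$ labels without any coverage or rank assumption, and this order is optimal. If nonzero probabilities are bounded below and the channel is well conditioned, $O(\log(1/\varepsilon))$ labels suffice for an infinite horizon. This order is also optimal, even under sufficient scattering, where only the command names are missing. All lower bounds hold at the branch frequencies of DivLAM's cyclic policy family.

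## 1 INTRODUCTION

A latent action model becomes useful for control once its actions are *grounded*, that is, converted into physical commands. The DivLAM paper (Anonymous, 2027) does this by fitting a permutation to a few calibration labels. A permutation is adequate when discovery has recovered the *execution channel*, the distribution of movements produced by each command.

That paper also exhibits a case where no permutation is adequate. If each demonstrator mixes two cyclically adjacent commands with probabilities $2/3$ and $1/3$, minimum volume returns an *absorbed channel*. Its latent command "east" really means "east with probability $2/3$, otherwise north."

The absorbed model is nevertheless realizable, because an agent that knew the mixing probabilities could randomize its commands. The obstacle is that $n$ labels determine these probabilities only to order $n^{-1/2}$, and a fixed error of that size becomes visible after order $n$ steps. This raises our question: **for how long can finitely many labels make an absorbed world model true?**

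For the cyclic family the answer is forever, up to an error exponentially small in $n$. Our contributions are two feedback procedures and matching lower bounds (Table 1, Sections 3–4). The guarantees apply from the first deployment step, with no exploration phase, and hold for every planner. We assume that executed movements are observed exactly. Appendices A–C contain the formal statements and proofs.

Table 1: **Labels per demonstrator for trajectory error $\varepsilon$.** The first three rows fix a sufficiently small $\varepsilon$. The numbers of demonstrators and branches, the smallest positive branch frequency, and the regularity constant are held fixed.

| Setting | Labels | Upper bound | Lower bound |
|---|---|---|---|
| No feedback | $\Theta(H)$ | Replay the labels | Theorem C.1(i) |
| Feedback; commands must also match | $\Theta(H)$ | Replay the labels | Theorem C.1(ii) |
| Feedback; arbitrary policies and channel | $\Theta(\sqrt H)$ | Theorem A.1 | Theorem C.1(iii) |
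| Feedback; regular instance; $H=\infty$ | $\Theta(\log(1/\varepsilon))$ | Theorem B.1 | Theorem C.2 |

## 2 Background and related work

### 2.1 Available data and the grounding target

There are $k$ commands and $\ell$ executed movements, or *branches*. Command $a$ produces branch $b$ with probability $W[a,b]$, independently of the past. The next state is drawn from a kernel $T_b(\cdot\mid z)$. Demonstrator $e\in[m]$ draws commands from $\pi_e$, so its branch frequencies are

$$f_e=W^\top\pi_e. \tag{1}$$

Both $W$ and the policies are unknown. A *label* from demonstrator $e$ is a pair $(a,b)$ with law $\pi_e(a)W[a,b]$. A *video branch* is an unlabeled draw from $f_e$. All these observations are independent.

At deployment step $t$, a *planner* requests a demonstrator $e_t$, using the current state and the past states, requests, and branches. An *interface* converts this request into a command $a_t$. It holds $n$ labels per demonstrator and may read video branches. It *uses feedback* if its commands depend on its own earlier executed branches.

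The *model law* draws each $b_t$ afresh from $f_{e_t}$. For $H\le\infty$, define

$$\mathrm{err}_H=\sup\ d_{\mathrm{TV}}\big(\text{deployed law},\ \text{model law}\big), \tag{2}$$

where both are laws of $(z_t,e_t,b_t)_{t\le H}$ and the supremum is over planners and dynamics. The deployed law averages over the interface's data, which the planner does not see. Any trajectory return in $[0,1]$ then has expectation within $\mathrm{err}_H$ of the model's prediction.

Our running example has $k=\ell=4$ and channel $W_{1/4}$, where $W_p=(1-p)I+(p/4)\mathbf 1\mathbf 1^\top$. Write $u_i$ for a coordinate vector. The *cyclic family* consists of $\pi_i=\frac23u_i+\frac13u_{i+1}$, with indices modulo four. The *ordered-pairs family* consists of all $\frac23u_i+\frac13u_j$ with $i\ne j$.

For the cyclic family, $f_1=(9,5,1,1)/16$ and its cyclic shifts are exactly the rows of the absorbed channel. The model law is therefore that of the absorbed world model.

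### 2.2 Related work and the role of feedback

Schur (2026) identifies latent actions from sufficiently scattered policies, building on Fu et al. (2018). The channel formulation, both policy families, and absorption are due to Anonymous (2027). These works characterize the recovered factors, whereas we study how to execute them.

Relabeling video through inverse dynamics is an established idea (Torabi et al., 2018; Baker et al., 2022). Morin et al. (2026) attribute its efficiency to the simplicity and low stochasticity of the inverse model. Sun et al. (2019) guarantee imitation from observation after polynomially many interactive episodes. Foster et al. (2024) obtain horizon-independent bounds for behavior cloning, but their unit is a complete trajectory carrying $H$ labels. The last two results allow general function classes. Our setting is finite, and our unit is a single labeled transition. We know of no earlier trajectory guarantee in this setting whose label cost is sublinear in $H$.

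Equation 2 follows the convention of sample amplification (Axelrod et al., 2020), where samples of an unknown coin can be amplified by at most a constant factor. Channel resolvability also targets an output law, with or without feedback, but for a known channel (Han & Verdú, 1993; Bastani Parizi & Telatar, 2016). The nearest analogue of our phenomenon is that subtracting a running estimate from Gaussian observations leaves independent residuals (Brown et al., 1975).

The proofs borrow three tools: time reversal for queue outputs (Burke, 1956; Kelly, 1979), Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005), and regenerative sampling of a stationary law (Asmussen et al., 1992).

## 3 REGROUND

### 3.1 Why can a label be used more than once?

ReGround runs a separate copy for each demonstrator, so fix one and omit $e$. Let $\mathcal A$ and $\mathcal B$ be the supports of $\pi$ and $f$. For $b\in\mathcal B$, the command posterior is $R_b(a)=\pi(a)W[a,b]/f(b)$.

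Read a video branch $x$, take a command $a\sim R_x$, and execute it to obtain $y$. The joint probability is

$$f(x)R_x(a)W[a,y]=\pi(a)W[a,x]W[a,y]. \tag{3}$$

Thus $y$ has the required law $f$. Given $y$, the same command has law $R_y$, so it can label a later occurrence of branch $y$ in the video. The difficulty is to keep repeated use of one command from correlating the executed branches.

### 3.2 Recycling needs only the square root of the horizon

The *recycling interface* stores labeled commands in one urn per branch, with random initial urn sizes. At each step it:

1. reads a video branch $x$;
2. removes a uniformly chosen command from urn $x$ and executes it;
3. places that command in urn $y$, where $y$ is the branch just executed.

The symmetry of Equation 3 makes this process reversible, with video and executed branches exchanging roles. The urn sizes move by order $\sqrt H$ in $H$ steps. If $f_{\min}$ is the smallest positive entry of $f$, then

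$$n=O\!\left(\frac{\ell}{f_{\min}\,\varepsilon}\sqrt{H\log\frac{2\ell}{\varepsilon}}\right) \tag{4}$$

labels and $H$ video branches give error at most $\varepsilon$ (Appendix Theorem A.1). This bound does not depend on the number of commands or the rank of $W$.

### 3.3 Replenishment removes the horizon

Let $W_{\mathcal A}$ contain the rows of $W$ indexed by $\mathcal A$. For $\gamma\in(0,1/2]$, call $(W,\pi)$ *$\gamma$-regular* if every positive entry of $\pi$ and $f$ is at least $\gamma$, and

$$\|W_{\mathcal A}^\top v\|_2\ge\gamma\|v\|_2\quad\text{for all }v. \tag{5}$$

Exact zeros are allowed, and no relation between demonstrators is required. Every policy in our two example families is $1/16$-regular.

The *replenishing interface* recycles in batches, giving up a small fraction of its commands in each. Relabeling also yields a by-product: given the new command $a$, the video branch $x$ is a fresh sample from row $a$ of $W$. A Bernoulli factory converts these samples into additional exact draws from $\pi$. The gain exceeds the loss, so batches grow and their failure probabilities are summable.

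For every $\eta\in(0,1]$ and an absolute constant $C$,

$$n\ge\left(\frac{2}{\gamma\eta}\right)^{C}\log\frac2\varepsilon
\quad\Longrightarrow\quad \mathrm{err}_\infty\le\varepsilon. \tag{6}$$

The first $H$ steps read at most $(1+\eta)H$ video branches (Appendix Theorem B.1). Exact knowledge of $f$ is not needed.

### 3.4 Planning with an absorbed model

Errors add over demonstrators, even under adaptive requests (Appendix Lemma A.1). For $m$ demonstrators, replace $\varepsilon$ by $\varepsilon/m$ in Equations 4 and 6. In the cyclic example, every plan made in the absorbed model then achieves its predicted return to within $\varepsilon$. In particular, a model-optimal plan falls at most $\varepsilon$ below any demonstrator.

A general absorbed channel has the form $W^\dagger=S^\top W$ for a doubly stochastic $S$, and its rows need not belong to any demonstrator. Appendix Corollary B.1 extends the logarithmic guarantee to this case.

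## 4 Lower bounds and analysis

Each lower bound compares two instances with identical branch frequencies, so unlimited video cannot distinguish them.

**Feedback is essential.** Perturbing the cyclic mixing probabilities can shift one branch statistic equally under all four commands. No command sequence chosen in advance can correct this shift. Naming, randomized decoding, and behavior cloning therefore all need $\Omega(H)$ labels.

**Commands cannot be reproduced as cheaply.** Matching the demonstrator's joint command and branch law costs $\Omega(H)$ labels even with feedback. The saving depends on the distinction between a command and its execution.

**Rare commands force the square root.** A command with probability of order $H^{-1/2}$ visibly affects an $H$-step trajectory, yet is usually absent from $o(\sqrt H)$ labels. Equation 6 therefore fails if the lower bound on positive policy entries is dropped.

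**Coverage does not improve the logarithm.** Ordered pairs identify the channel up to command names. Uncertainty about a single transposition of names still forces error at least $e^{-C(n+1)}$.

## 5 Discussion

Policy coverage determines whether minimum volume recovers the physical channel. In the two example families, it does not change the order of the label budget needed to realize the recovered model.

The guarantees concern one continuing deployment, which may include environment resets if the interface keeps its memory. They do not hold conditionally on a revealed calibration set. They also exclude errors in learning the executed branches. The exponent in Equation 6 is not optimized, and we make no claim about practical budgets such as 25 labels.

State independence can be dropped on a finite state space. Take the next state as the branch and run one copy for each state and demonstrator. The proofs then apply unchanged, provided the stated data and assumptions hold at each such pair.

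## 6 Conclusion

Without feedback, realizing an absorbed world model takes a number of labels linear in the horizon. Observing executed movements reduces this to the square root of the horizon. For regular instances, including the cyclic family, logarithmically many labels in $1/\varepsilon$ suffice for all time. Each of these orders is optimal.

## A RECYCLING AND TIME REVERSAL

Throughout, $0<\varepsilon<1$. An interface that *halts* issues a fixed command from then on.

### A.1 Reduction to one demonstrator

**Lemma A.1 (Adaptive requests).** *Run an independent interface for each demonstrator, advancing copy $e$ only when $e$ is requested. Suppose the first $H$ branches of copy $e$ are within total variation $\varepsilon_e$ of $f_e^{\otimes H}$. Then $\mathrm{err}_H\le\sum_e\varepsilon_e$, including when $H=\infty$.*

*Proof.* Each copy uses only its own data and its own executed branches, and $W$ does not depend on the state. The $m$ branch sequences can therefore be generated independently in advance. The trajectory is a randomized function of their first $H$ entries. The same function applied to independent i.i.d. sequences with laws $f_e$ gives the model law. Total variation is subadditive over products and cannot increase under a randomized function. □

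### A.2 The square-root guarantee

Set

$$w=\left\lceil\sqrt{\tfrac H2\log\tfrac{12\ell}{\varepsilon}}\right\rceil,\qquad N=\lceil12\ell w/\varepsilon\rceil.$$

For each branch $b$ seen in the labels, draw $s_b$ independently and uniformly from $[N]$. Fill urn $b$ with the commands of the first $s_b$ labels having branch $b$. Then run the steps in Section 3.2. Halt if an instruction cannot be carried out, or if a completed step leaves an urn size outside $[N]$.

**Theorem A.1 (No regularity).** *For every $W$ and $\pi$, if $n\ge2N/f_{\min}$, the first $H$ executed branches are within total variation $\varepsilon$ of $f^{\otimes H}$.*

*Proof.* By a Chernoff bound, some branch in $\mathcal B$ has fewer than $N$ labels with probability at most $\ell e^{-N/4}\le\varepsilon/3$. At this cost, we may fill the urns from an infinite label sequence.

**The initial law.** Let $U_{ab}$ count copies of command $a$ in urn $b$, and write $s_b=\sum_aU_{ab}$. Let $\Omega$ be the set of tables with every $s_b\in[N]$. Given the sizes, the initial commands in urn $b$ are independent draws from $R_b$. The initial law on $\Omega$ is thus $N^{-|\mathcal B|}\nu$, where

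$$\nu(U)=\prod_{b\in\mathcal B}\left(s_b!\prod_a\frac{R_b(a)^{U_{ab}}}{U_{ab}!}\right).$$

**Reversal.** From table $U$, a step reads $x$, executes $a$, and observes $y$ with probability

$$p(U;x,a,y)=f(x)\frac{U_{ax}}{s_x}W[a,y].$$

Let $U^-$ be the table after removal and $U'$ the table after insertion. Since $\nu(U)U_{ax}/s_x=\nu(U^-)R_x(a)$, Equation 3 gives

$$\nu(U)\,p(U;x,a,y)=\nu(U^-)\,\pi(a)W[a,x]W[a,y]=\nu(U')\,p(U';y,a,x). \tag{7}$$

Call the process *alive at $t$* if $U_0,\dots,U_t\in\Omega$. By Equation 7, a path alive at $t$ has probability

$$N^{-|\mathcal B|}\nu(U_t)\prod_{i=1}^tp(U_i;y_i,a_i,x_i).$$

Fix $y_1,\dots,y_t$. The path is determined by $U_t$ and the pairs $(a_i,x_i)$. Sum over these pairs in the order $i=1,\dots,t$, using $\sum_{a,x}p(U;y,a,x)=f(y)$, and finally sum over $U_t\in\Omega$. Restricting to paths in $\Omega$ can only decrease each sum. Hence

$$\Pr(\text{alive at }t,\ y_1,\dots,y_t)\le\prod_{i=1}^tf(y_i). \tag{8}$$

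At $t=H$, the left side is a measure dominated by both the executed law and $f^{\otimes H}$. Their distance is therefore at most the probability of not being alive at $H$.

**Survival.** Define

$$X_t(b)=\sum_{i\le t}\big(\mathbf 1\{x_i=b\}-f(b)\big),$$

and define $Y_t(b)$ in the same way from the $y_i$. While the process is alive, $s_b(t)=s_b(0)+Y_t(b)-X_t(b)$.

Hoeffding's maximal inequality gives $\Pr(\max_{t\le H}|X_t(b)|\ge w)\le2e^{-2w^2/H}$. The same bound holds for the event that $|Y_t(b)|$ reaches $w$ by time $H$ while the process is alive. To see this, sum Equation 8 over the words at whose last letter the threshold is first reached. Over all $b$, these events have probability at most $4\ell e^{-2w^2/H}\le\varepsilon/3$.

Except with probability $4\ell w/N\le\varepsilon/3$, every initial size satisfies $2w<s_b(0)\le N-2w$. Outside the exceptional events, being alive at $t<H$ implies $|s_b(t)-s_b(0)|\le2w-1$. A step changes each size by at most one, so the process is alive at $t+1$. Induction gives survival to $H$, and the three error terms sum to at most $\varepsilon$. □

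## B REPLENISHMENT AND THE INFINITE HORIZON

Assume that $(W,\pi)$ is $\gamma$-regular, so $|\mathcal A|,|\mathcal B|\le1/\gamma$. Restrict $W$ to $\mathcal A\times\mathcal B$; its rows remain probability vectors. The interface knows $\gamma$ and $\eta$.

### B.1 A pilot of fixed accuracy

A *pilot* consists of estimates of the two supports, a distribution $q$ on commands, and a matrix $\Psi$ indexed by branches and commands. For $a,c\in\mathcal A$, put

$$D_{ac}=\mathbf 1\{a=c\}-q(c)+(f^\top\Psi)_c-(W\Psi)_{ac}.$$

With $E=I-W\Psi$, Equation 1 yields

$$D_{ac}=\pi(c)-q(c)+E_{ac}-(\pi^\top E)_c,\qquad \sum_a\pi(a)D_{ac}=\pi(c)-q(c). \tag{9}$$

The pilot is *valid* if the supports are correct and, entrywise,

$$q\ge\gamma/2,\qquad|\Psi|\le2/\gamma,\qquad|D|\le\gamma^2/16.$$

**Lemma B.1 (Pilot).** *Let $\zeta=\gamma^4/144$. From $r$ labels, one can compute a pilot that is valid except with probability $2\gamma^{-2}\exp(-2r\gamma^4\zeta^2)$.*

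*Proof.* Let $J_{ab}=\pi(a)W[a,b]$, with empirical estimate $\widehat J$. Apply Hoeffding's inequality at accuracy $\gamma^2\zeta$ to each of the at most $\gamma^{-2}$ entries. Outside the stated probability, $\sum_{a,b}|\widehat J_{ab}-J_{ab}|\le\zeta$.

On this event, the observed supports are correct. Take $q$ to be the empirical command marginal, so $|q(a)-\pi(a)|\le\zeta$. Set $\widehat W_a=\widehat J_a/q(a)$, where subscripts denote rows. The identity

$$\pi(a)(\widehat W_a-W_a)=(\widehat J_a-J_a)+(\pi(a)-q(a))\widehat W_a$$

bounds the sum of absolute entries of $\widehat W-W$, and hence its operator norm, by $2\zeta/\gamma\le\gamma/2$.

The pseudoinverse $\Psi$ of $\widehat W$ therefore satisfies $\widehat W\Psi=I$ and $\|\Psi\|_2\le2/\gamma$. Consequently $E=(\widehat W-W)\Psi$ has norm at most $4\zeta/\gamma^2$. Equation 9 gives $|D_{ac}|\le9\zeta/\gamma^2=\gamma^2/16$. □

### B.2 Exact commands from channel samples

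Say that a nonnegative random cost $\tau$ has *scale* $L\ge1$ if $\mathbb Ee^{\tau/L}\le e$. Jensen's inequality then gives $\mathbb Ee^{\lambda\tau}\le e^{\lambda L}$ for $0\le\lambda\le1/L$.

**Composition of costs.** Suppose a routine makes $\tau$ calls, where $\tau$ has scale $L_2$. Suppose each call's cost $\xi_i$ has scale $L_1$ conditionally on the past. Then the total cost has scale $2L_1L_2$. Indeed, for $\lambda=1/(2L_1L_2)$, the process $M_j=\exp(2\lambda\sum_{i\le j}(\xi_i-L_1))$ is a nonnegative supermartingale. Optional stopping and Cauchy–Schwarz give

$$\mathbb E\exp\Big(\lambda\sum_{i\le\tau}\xi_i\Big)\le(\mathbb EM_\tau)^{1/2}\,(\mathbb Ee^{\tau/L_2})^{1/2}\le e.$$

**The inherited factory.** We use Theorem 2 and Proposition 21 of Nacu & Peres (2005). If $I\subset(0,1)$ is a closed interval and $\varphi:I\to(0,1)$ is real analytic, an algorithm turns independent $p$-coins into an exact $\varphi(p)$-coin for every unknown $p\in I$. Its number of tosses has exponential tails, uniformly on $I$.

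Take $\varphi(p)=2p-1/2$ on $[3/8,5/8]$. This turns independent signs of mean $\mu\in[-1/4,1/4]$ into one sign of mean $2\mu$, at a cost with absolute scale $L_0$.

A *probe of $a$* returns fresh independent draws $x\sim f$ and $y\sim W[a,\cdot]$.

**Lemma B.2 (Exact sampler).** *Given a valid pilot, one can draw exactly from $\pi$ using a number of probes with scale $L=(2/\gamma)^{C_1}$, where $C_1$ is absolute.*

*Proof.* A probe of $a$ gives the variable

$$X=\mathbf 1\{a=c\}-q(c)+\Psi_{xc}-\Psi_{yc},$$

which has mean $D_{ac}$ and satisfies $|X|\le A:=5/\gamma$. Randomized rounding turns it into a sign of mean $D_{ac}/A$.

Let $j$ be the least integer with $2^{-j}A\le\gamma^2/4$, and nest the doubling factory $j$ times. This is permitted because $2^i|D_{ac}|/A<1/4$ for every $i<j$. Multiplying the final sign by $2^{-j}A$ gives a variable $V_{ac}$ with

$$\mathbb EV_{ac}=D_{ac},\qquad|V_{ac}|\le\gamma^2/4.$$

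Its cost has scale $(2L_0)^j$, where $j\le\log_2(80/\gamma^3)$.

Fix $c_0\in\mathcal A$ and define a move from command $a$ as follows. Generate a fresh $V_{ac}$ for each $c\ne c_0$. Move to $c$ with probability $q(c)+2V_{ac}$, and to $c_0$ with the remaining probability. These probabilities are nonnegative, since $2\sum_{c\ne c_0}|V_{ac}|\le\gamma/2\le\min q$.

The resulting Markov kernel has $K_{ac}=q(c)+2D_{ac}$ for $c\ne c_0$. Equation 9 shows that $K^\top\pi=2\pi-q$ in those coordinates, and normalization gives the same equality at $c_0$. Iterating $\pi=\frac12q+\frac12K^\top\pi$ yields

$$\pi=\sum_{g\ge0}2^{-g-1}(K^\top)^gq.$$

To sample from $\pi$, draw $g\ge0$ with probability $2^{-g-1}$, start from $q$, and make $g$ moves. This generates at most $g/\gamma$ variables $V_{ac}$. That count has scale $4/\gamma$, because $\mathbb Ee^{g/4}<e$. The total cost has scale $(8/\gamma)(2L_0)^j\le(2/\gamma)^{C_1}$. □

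### B.3 The complete procedure and its guarantee

Set $\beta=\eta\gamma/4$ and $\alpha=\beta/(8L)$.

**Algorithm 1: The replenishing interface**

Compute a pilot from $\lfloor n/2\rfloor$ labels. The commands of the remaining labels form the first list. Repeat the following round, where $N$ is the current list length and $d=\lceil\alpha N\rceil$.

1. **Execute.** Issue the listed commands in order. Place each in a queue indexed by the branch it produced.
2. **Relabel.** Read video branches $x_1,\dots,x_{N-d}$. For each $i$, remove the first command $a_i'$ from queue $x_i$.
3. **Sort.** For each command $a$, form a pile of those $x_i$ with $a_i'=a$, in order.
4. **Replenish.** Run Lemma B.2's sampler $2d$ times. Answer each probe of $a$ with a new video branch and the next entry of pile $a$.
5. **Renew.** The next list is $a_1',\dots,a_{N-d}'$, followed by the $2d$ sampled commands. Discard all queues and piles.

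Halt if an instruction cannot be carried out, or if a round requires more than $\beta N$ probes. Only Step 1 acts in the environment.

**Theorem B.1 (Infinite horizon).** *There is an absolute constant $C$ such that, for every $\gamma$-regular pair, every $\eta\in(0,1]$, and every $n\ge(2/(\gamma\eta))^C\log(2/\varepsilon)$, the entire branch sequence of Algorithm 1 is within total variation $\varepsilon$ of $f^{\otimes\infty}$. For every $H$, its first $H$ steps read at most $(1+\eta)H$ video branches.*

*Proof.* Condition on a valid pilot, which is independent of the remaining data. For analysis, define an *extended process* with no probe limit. It appends infinitely many independent $R_b$-draws to queue $b$, and infinitely many independent $W[a,\cdot]$-draws to pile $a$. It never halts and agrees with Algorithm 1 until the latter halts. Its list lengths are deterministic and strictly increasing.

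**The extended process is exact.** We show by induction that each round starts with a list that is i.i.d. with law $\pi$ and independent of all earlier executed branches. This holds initially. Whenever it holds, Step 1 produces i.i.d. branches with law $f$, independent of the earlier ones.

Let $\mathcal Y$ denote all branches executed so far, including this round. Given $\mathcal Y$, the extended queues are independent i.i.d. sequences with laws $R_b$. The new video branches are independent of $\mathcal Y$ and of the queues, and they select distinct queue positions. Hence, given $\mathcal Y$, the pairs $(a_i',x_i)$ are i.i.d. with law

$$f(x)R_x(a)=\pi(a)W[a,x].$$

In particular, the $a_i'$ are i.i.d. with law $\pi$ and independent of $\mathcal Y$.

Now condition also on all the $a_i'$. The extended piles are then independent i.i.d. sequences with laws $W[a,\cdot]$, and the unread video remains independent of them. Step 4 therefore receives correctly distributed probes. By Lemma B.2, its outputs are i.i.d. with law $\pi$, independently of $\mathcal Y$ and the $a_i'$. This completes the induction, so the extended process has branch law exactly $f^{\otimes\infty}$.

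**Halting is unlikely.** For large enough $C$, every round has $\alpha N\ge1$, and hence $\alpha N\le d\le2\alpha N\le N/2$. We bound three events in the extended process.

- *Step 2 uses an appended entry of queue $b$.* Demand minus supply is a sum of at most $2N$ independent variables, each with range of length one. Its mean is $-df(b)\le-\alpha\gamma N$. Hoeffding's inequality bounds the probability by $e^{-\alpha^2\gamma^2N}$.
- *Pile $a$ has fewer than $\gamma N/4$ original entries.* Its size is binomial with at most $N$ trials and mean at least $\gamma N/2$. The probability is at most $e^{-\gamma^2N/8}$.
- *Step 4 uses more than $\beta N$ probes.* Markov's inequality and the scale bound give probability at most $e^{2d-\beta N/L}\le e^{-4\alpha N}$.

Since $\beta\le\gamma/4$, Algorithm 1 completes any round in which none of these events occurs. With $\kappa=\alpha^2\gamma^2$, their union has probability at most $(3/\gamma)e^{-\kappa N}$. The list lengths are distinct integers of size at least $n/2$. Summing over rounds and adding the pilot's failure probability bounds the total variation by

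$$\frac{2}{\gamma^2}\exp\!\big(-2\lfloor n/2\rfloor\gamma^4\zeta^2\big)+\frac{6}{\gamma\kappa}\,e^{-\kappa n/2}. \tag{10}$$

Both $1/\zeta$ and $1/\kappa$ are at most absolute powers of $2/(\gamma\eta)$, which proves the label bound.

Finally, a round reads video only after executing its $N$ commands, and it then reads at most $(1+\beta)N$ branches. This proves the video bound. □

### B.4 General absorbed channels

**Corollary B.1.** *Let $W$ be a $k\times k$ channel with smallest singular value at least $\gamma$, where $k\ge2$ and $\gamma\le1/k$. Let $S$ be column-stochastic, and suppose that all positive entries of $S$ and $W^\dagger=S^\top W$ are at least $\gamma$. Given $W^\dagger$ and $(2/\gamma)^{C'}\log(2/\varepsilon)$ independent labeled executions of each command, an interface achieves $\mathrm{err}_\infty\le\varepsilon$ when requests index the rows of $W^\dagger$. Here $C'$ is absolute.*

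*Proof.* Each row has the form $f=W^\top\pi$ for a column $\pi$ of $S$, and this pair is $\gamma$-regular. Since $f$ is known, its support is known and its video can be simulated. Allot $2r$ labels per command to this row.

The first $r$ give an estimate with $\|\widehat W-W\|_2\le\gamma^4/256$, except with probability $2k^2\exp(-2r(\gamma^5/256)^2)$. For $\Psi=\widehat W^{-1}$, we then have $\|\Psi\|_2\le2/\gamma$ and $\|E\|_2\le\gamma^3/128$. The vector $\Psi^\top f=\pi-E^\top\pi$ is entrywise within $\gamma^3/128$ of $\pi$.

Thresholding this vector at $\gamma/2$ recovers $\mathcal A$. Normalizing the retained entries gives $q$ with $\|q-\pi\|_1\le\gamma^2/64$. By Equation 9, restricting $\Psi$ to $\mathcal B\times\mathcal A$ gives a valid pilot.

Use the other $r$ labels per command to answer probes for $\lfloor r/(2L)\rfloor$ runs of the sampler. The labels run out with probability at most $e^{-r/(2L)}$. Up to this error, the outputs form an i.i.d. first list. The proof of Theorem B.1 now applies with $\eta=1$. Take error $\varepsilon/k$ per row and apply Lemma A.1. □

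## C LOWER BOUNDS

Throughout, the planner always requests demonstrator 1, whose branch law is $f_1=(9,5,1,1)/16$. The interface may know every $f_e$, so video adds no information. Constants denoted $C$ are absolute and may change between occurrences.

Let $\mathcal M$ contain all four-command instances with the branch frequencies of the cyclic family under $W_{1/4}$. Let $\mathcal M_{\rm reg}$ contain those in which every demonstrator is $1/16$-regular.

### C.1 Dependence on the horizon

**Theorem C.1.** *There are absolute constants $c,\varepsilon_0,H_0>0$ such that the following hold for $H\ge H_0$.*

*(i) An interface without feedback that has $\mathrm{err}_H\le1/4$ throughout $\mathcal M_{\rm reg}$ needs $n\ge cH$.*

*(ii) An interface whose sequence $(a_t,b_t)_{t\le H}$ is within total variation $\varepsilon_0$ of the demonstrator's throughout $\mathcal M_{\rm reg}$ needs $n\ge cH$.*

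*(iii) An interface that has $\mathrm{err}_H\le\varepsilon_0$ throughout $\mathcal M$ needs $n\ge c\sqrt H$.*

*Proof.* Let $v=(1,-1,1,-1)^\top$. Let $M_\delta$ have the policies $\theta_iu_i+(1-\theta_i)u_{i+1}$ as its rows, where $\theta_i=\frac23(1-\delta v_i)$. Set

$$F=M_0W_{1/4},\qquad W^\delta=M_\delta^{-1}F.$$

The matrix $M_0$ is invertible, and $W^0=W_{1/4}$ is positive with smallest singular value $3/4$. For small $\delta$, these policies and this channel therefore define an instance of $\mathcal M_{\rm reg}$.

Since $Fv=v/4$ and $M_\delta v=v/3-(4\delta/3)\mathbf 1$,

$$W^\delta v=\tfrac34v+\delta\mathbf 1. \tag{11}$$

The label laws at $0$ and $\delta$ have the same support. Their positive entries are bounded below and differ by $O(\delta)$. By Pinsker's inequality, the two calibration sets are within total variation $C\delta\sqrt n$. Write $P_\delta$ for the deployed law.

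**Part (i).** Take $\delta=16/\sqrt H$. Let $Y=\sum_tv_{b_t}$ and $G=\{|Y-H/4|\le4\sqrt H\}$. By Chebyshev's inequality, $G$ has model probability at least $15/16$.

Without feedback, the branches are independent given the command sequence, so $Y$ has conditional variance at most $H$. By Equation 11, its conditional means in the two instances differ by $16\sqrt H$. One of them is at least $8\sqrt H$ from $H/4$, and in that instance $G$ has conditional probability at most $1/16$. Thus

$$P_0(G)+P_\delta(G)\le\tfrac{17}{16}+C\sqrt{n/H}.$$

Error at most $1/4$ makes the left side at least $22/16$, which forces $n\ge cH$.

**A change of measure.** For the remaining parts, define

$$\Lambda=\prod_{t\le H}\frac{W^\delta[a_t,b_t]}{W^0[a_t,b_t]}.$$

Let $P'$ be the deployed law when labels come from instance $0$ and execution uses $W^\delta$. For every interface, $dP'=\Lambda\,dP_0$. Moreover, $d_{\rm TV}(P',P_\delta)$ is at most the distance between the calibration sets.

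**Part (ii).** If no such constants exist, there is a sequence of interfaces with $H\to\infty$, $n=o(H)$, and errors tending to zero. Take $\delta=H^{-1/2}$, so $d_{\rm TV}(P',P_\delta)\to0$.

Let $Q_\delta$ be the demonstrator's law of $H$ command and branch pairs. Let $G$ be the event that command 1 occurs at most $2H/3$ times. The central limit theorem gives $Q_0(G)\to1/2$ and $Q_\delta(G)\to\Phi(\sqrt2)>0.9$, where $\Phi$ is the standard normal distribution function.

Also $\mathbb E_{Q_\delta}\Lambda\le(1+C\delta^2)^H\le e^C$. We may therefore fix $A$ with $Q_\delta(\Lambda>A)\le0.1$. Put $G'=G\cap\{\Lambda\le A\}$. Since $\Lambda\mathbf 1_{G'}$ is bounded, for large $H$,

$$0.8\le Q_\delta(G')=\mathbb E_{P_0}[\Lambda\mathbf 1_{G'}]+o(1)\le\mathbb E_{Q_0}[\Lambda\mathbf 1_G]+o(1).$$

Under $Q_0$, the conditional mean of $\Lambda$ given the commands is one. The right side is therefore $1/2+o(1)$, a contradiction.

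**Part (iii).** Suppose that $H\to\infty$, $n=o(\sqrt H)$, and the errors tend to zero. Keep $\delta=H^{-1/2}$, but replace the alternative instance by

$$W^\delta=W_p,\qquad p=\tfrac14-2\delta,\qquad \pi_e^\delta=(1-\lambda)\pi_e+\lambda\mathbf 1/4,$$

where $(1-\lambda)(1-p)=3/4$. This instance lies in $\mathcal M$, and $\lambda=O(\delta)$. The calibration sets are within total variation $Cn\delta=o(1)$. Define $\Lambda$ and $P'$ as before, using this channel.

Let $Y$ count executed branches in $\{3,4\}$, and let $Z$ count commands in $\{3,4\}$. In either instance, with its own value of $p$, generate execution using independent uniform variables $\omega_t$ on $[0,1]$. The branch lies in $\{3,4\}$ when $\omega_t\le p/2$ for commands 1 and 2, and when $\omega_t\le1-p/2$ for commands 3 and 4. Then

$$Y^-:=\#\{t\le H:\omega_t\le p/2\}\sim\mathrm{Bin}(H,p/2),\qquad0\le Y-Y^-\le Z.$$

In instance $0$, the variable $Y^-$ has the model law of $Y$. Hence

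$$\mathbb E_{P_0}\left[\tanh\frac{Y-H/8}{\sqrt H}-\tanh\frac{Y^--H/8}{\sqrt H}\right]\to0.$$

The integrand is nonnegative and $(Y^--H/8)/\sqrt H$ is tight, so $(Y-Y^-)/\sqrt H\to0$ in probability. Successive uses of commands 3 and 4 add independent Bernoulli$(3/4)$ increments to $Y-Y^-$. The law of large numbers then gives $Z/\sqrt H\to0$ in $P_0$-probability.

Conditioning one step at a time gives $\mathbb E_{P_0}\Lambda^2\le(1+C\delta^2)^H\le e^C$. By Cauchy–Schwarz, $Z/\sqrt H\to0$ also under $P'$, and hence under $P_\delta$.

In instance $\delta$, we have $p/2=1/8-H^{-1/2}$. Thus $(Y-H/8)/\sqrt H$ converges in law to $\mathcal N(-1,7/64)$. Its model limit is $\mathcal N(0,7/64)$, contradicting vanishing error. □

### C.2 Dependence on accuracy

**Theorem C.2.** *Take either the cyclic or the ordered-pairs family with channel $W_{1/4}$. Suppose the interface knows the instance except for whether the names of commands 2 and 3 are exchanged. With $n$ labels per demonstrator, it has $\mathrm{err}_\infty\ge e^{-C(n+1)}$ in one of the two instances.*

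*Proof.* Let $\varepsilon$ bound both errors. Each demonstrator has a command with probability at least $1/3$ in both instances, and all channel entries are at least $1/16$. Some fixed calibration set therefore has probability at least $\lambda=48^{-12n}$ in both.

Given this set, the two deployments have the same law up to and including the choice of the first command other than 1. Let $\rho$ be the conditional probability that such a command is chosen by time $H$.

In the original instance,

$$\Pr(b_t\in\{3,4\})=\tfrac18+\tfrac34\Pr(a_t\in\{3,4\}).$$

The model value is $1/8$, so $\Pr(a_t\in\{3,4\})\le4\varepsilon/3$. In the exchanged instance, the same bound holds for $\Pr(a_t\in\{2,4\})$. Every command other than 1 belongs to one of these two sets. A union bound over time gives $\lambda\rho\le8H\varepsilon/3$.

Let $G$ be the event that branch 1 occurs at least $11H/16$ times. This branch has probability $9/16$ in the model and $13/16$ under command 1. By Hoeffding's inequality, $G$ has model probability at most $e^{-H/32}$. Coupling with an interface that always issues command 1 shows that its deployed probability, given the fixed calibration set, is at least $1-\rho-e^{-H/32}$. Hence $\lambda(1-\rho)\le\varepsilon+2e^{-H/32}$.

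Adding the two bounds gives

$$\lambda\le4H\varepsilon+2e^{-H/32}.$$

Choosing $H=\lceil32\log(4/\lambda)\rceil$ yields $\varepsilon\ge\lambda/(8H)\ge e^{-C(n+1)}$. □
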